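# The Exact Worst-Case Cost of Feature Screening in Gaussian Network Autoregression

Claude

*Autonomous unpublished manuscript*

*Abstract:* In a network autoregression with $n$ nodes and $p$ candidate predictors, the network effect must be inferred without knowing which predictors matter. We determine the cost of this for the least favorable design. The errors are Gaussian, a sparsity bound $s$ is known, and no minimum signal is assumed. Suppose that $\log p/\log n\to\infty$. On every row-normalized network, we find the asymptotic minimax power for testing one value of the network effect against another, up to an arbitrarily small relative change in $s\log p$. The formula clips a mass $s\log p$ from each end of a log-spectrum. When $s\log p\gg\sqrt n$, it yields a sharp threshold for distinguishing the two values. Under operator norm bounds on the network, we also obtain the exact efficiency bound for the tail probabilities of an estimator, whenever uniformly consistent estimation is possible. The bounds are attained by procedures that use exhaustive subset search. In one example, the new estimator loses at most a factor $\sqrt2$ relative to the model without predictors, while screening followed by quasi-maximum likelihood is inconsistent.

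*Key words and phrases:* Efficiency Bound, Feature Screening, Graph Energy, Network Autoregression, Phase Transition, Soft Covering.

## 1. Introduction

Responses observed on a network tend to resemble those of their neighbors. This is true of users of a social platform and of firms with common shareholders. The network autoregression model summarizes the dependence by one parameter, the network effect $\rho$ (Ord, 1975; Lee, 2004). Neighbors may also resemble each other because they have similar characteristics. If those characteristics are unobserved, the two explanations cannot in general be separated (Manski, 1993; Shalizi and Thomas, 2011). A natural remedy is to record as many characteristics as possible and then screen them.

Huang, Zhu, Li and Wang (2021) brought sure independence screening (Fan and Lv, 2008) to this model. They proposed the NW-SIS ranking and estimated $\rho$ by quasi-maximum likelihood in the screened model. Their theory assumes that the predictors are independent across nodes and that every relevant signal is bounded away from zero. Their Example 4, in which the predictors depend on the network, lies outside that theory. Yet such predictors are the ones that can be mistaken for a network effect.

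Spatial models with many parameters are also studied by Gupta and Robinson (2018), Peng (2019), and Chernozhukov, Huang and Wang (2021), who give sufficient conditions for inference. Hayes and Levin (2024) show that growing degrees can make peer effects inestimable. Dagan et al. (2021) obtain entropy-based rates for an Ising analogue. Park and Kwon (2026) find minimax rates for covariances on bounded-degree graphs with unknown means. For independent observations, Fan, Guo and Hao (2012) quantify the bias caused by spurious predictors, and Verzelen (2012) studies least favorable designs. Cai and Guo (2017) show that a confidence interval for one regression coefficient has minimax length of order $n^{-1/2}+s\log p/n$. The minimax results in these papers hold up to constants or larger factors.

Two questions remain. First, when every confounder is observed but is hidden among $p$ candidates, exactly when can the network effect be detected? Second, what replaces the Fisher information bound when the cost of screening is not negligible? We answer both for Gaussian errors, a known sparsity bound $s$, and the least favorable design. Write $k=s\log p$ and suppose that $\log p/\log n\to\infty$.

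- Theorem 1 gives the minimax power between any two values of $\rho$ on every network, with $k$ determined up to a factor $1\pm\eta$ for any fixed $\eta>0$.
- Theorem 2 shows that, for $k\gg\sqrt n$, this power drops from one to the level of the test as $k$ crosses an explicit spectral quantity $D$.
- Theorem 3 gives the efficiency bound and an estimator attaining it, under operator norm bounds and when consistent estimation is possible. If also $k\gg\sqrt n$, the bound is asymptotically $k/\|H_\rho\|_*$, where $H_\rho$ is the score matrix. The nuclear norm thus takes over the role of the Frobenius norm in the Fisher information.

Several ingredients are borrowed. The lower bound uses soft covering (Wyner, 1975; Hayashi, 2006; Cuff, 2013), with columns arranged as in sparse regression codes (Venkataramanan, Sarkar and Tatikonda, 2014). Clipping, and the passage from tests to confidence limits, follow ideas of Huber (1965, 1968); see also Donoho (1994). The tournaments follow Birgé (2006), and the rounding of a pilot estimator is Le Cam's device.

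Section 2 presents the procedures and their theory, Section 3 works out three networks, and Section 4 concludes. The proofs are in the Supplementary Materials that follow.

## 2. Inference on the Network Effect

### 2.1 Model and Notations

Let $W\ne0$ be an $n\times n$ matrix with nonnegative entries, zero diagonal, and row sums at most one. This covers every row-normalized network, directed or not. Consider
$$
Y=\rho WY+\mathbb X\beta+\mathcal E,\qquad \mathcal E\sim N(0,\sigma^2I_n). \tag{2.1}
$$
The design $\mathbb X\in\mathbb R^{n\times p}$ is fixed and arbitrary. The unknown parameters are $\sigma>0$, a vector $\beta$ with $\|\beta\|_0\le s$, and $\rho\in\Theta=[-\bar\rho,\bar\rho]$. Here $0<\bar\rho<1$ is fixed and $1\le s\le n$. The network, design, dimensions and parameters may depend on $n$. Tests and estimators may be randomized.

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_*$ for the nuclear norm. A vector $v$ has positive and negative parts $v^\pm$, and $e^v=\mathrm{diag}(e^{v_1},\dots,e^{v_n})$. The upper $\alpha$-quantile of the standard normal distribution function $\Phi$ is $z_\alpha$. Put
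$$
k=s\log p,\qquad S_\rho=\frac{I_n-\rho W}{\det(I_n-\rho W)^{1/n}},\qquad G_\rho=W(I_n-\rho W)^{-1}.
$$
After rescaling $\beta$ and $\sigma$, the model reads $S_\rho Y=\mathbb X\beta+\sigma\varepsilon$ with $\varepsilon\sim N(0,I_n)$. We use this form throughout.

For $\rho_0,\rho_1\in\Theta$, define the *log-spectrum* $\ell=\ell(\rho_0,\rho_1)$ by a singular value decomposition, and set
$$
S_{\rho_0}S_{\rho_1}^{-1}=Ue^{\ell}V^\top,\qquad D(\rho_0,\rho_1)=\frac12\sum_{i=1}^n|\ell_i|. \tag{2.2}
$$
Since $\det S_\rho=1$, we have $\sum_i\ell_i=0$.

### 2.2 Screening under Each Hypothesis

Let $\sum_iv_i=0$ and $0<t<\|v\|_1/2$. Define $\tau_+,\tau_->0$ by
$$
\sum_i(v_i-\tau_+)^+=\sum_i(-v_i-\tau_-)^+=t.
$$
The clipped vector $\mathcal C_t(v)$ has entries $\min\{\max(v_i,-\tau_-),\tau_+\}$. Thus a mass $t$ is removed from each end of $v$. Set $\mathcal C_0(v)=v$, and $\mathcal C_t(v)=0$ for $t\ge\|v\|_1/2$. Define
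$$
\Delta_t=\sqrt2\,\|\mathcal C_t(\ell)\|. \tag{2.3}
$$

For a positive semidefinite matrix $Q$ and $r\in\Theta$, let
$$
R(Q,r)=\min_{\|b\|_0\le s}(S_rY-\mathbb Xb)^\top Q(S_rY-\mathbb Xb).
$$
When $s=1$, this is computed by ranking weighted marginal correlations.

To test $\rho_0$ against $\rho_1$, take $q=\mathcal C_t(\ell)$ with $t$ slightly larger than $k$. Compute
$$
R_0=R\{U\mathrm{diag}(q^+)U^\top,\rho_0\},\qquad R_1=R\{V\mathrm{diag}(q^-)V^\top,\rho_1\}, \tag{2.4}
$$
and reject when $R_0/R_1$ is large. The predictors are therefore screened twice. Each hypothesis is fitted only in the directions where it predicts the smaller variance.

### 2.3 Theoretical Properties

Let $\Lambda_n=\sup_{a,b\in\Theta}\|\ell(a,b)\|_\infty$. We need one condition.

**(C1) (Divergence Speed)** $\;1+\log s+\Lambda_n=o(\log p)$.

The maximum absolute row sum of $(I_n-aW)(I_n-bW)^{-1}$ is at most $2/(1-\bar\rho)$, and so is that of its inverse. It follows that $\Lambda_n\le\log\{4n/(1-\bar\rho)^2\}$. Hence (C1) holds **on every network** when $\log p/\log n\to\infty$. This includes the ultrahigh dimensional regime $\log p\asymp n^\xi$ with $\xi>0$.

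We first show that a few observed predictors can imitate a latent Gaussian confounder.

**Proposition 1.** *Let $0<\eta<1$ and $p\ge2s$, and let $b\in[0,\infty)^n$ satisfy $\sum_ib_i\le(1-\eta)k$. Draw $s$ groups of $\lfloor p/(2s)\rfloor$ independent vectors, those in group $j$ from $N(0,e^{2jb/s}-e^{2(j-1)b/s})$. Given these vectors, let $\mu$ be the sum of one uniformly chosen vector from each group. The expected total variation distance between the conditional law of $\mu+\varepsilon$ and $N(0,e^{2b})$ is at most*
$$
s\,p^{-\eta^2/16}+s^{3/2}p^{-\eta/4}.
$$

The sum $\sum_ib_i$ is the mutual information between a confounder $N(0,e^{2b}-I_n)$ and its noisy observation. The next theorem shows that imitating such confounders is the worst that sparse predictors can do.

For $0<\alpha<1$, define the minimax power
$$
\pi_n=\inf_{\mathbb X}\ \sup_{\phi}\ \inf_{\beta,\sigma}E_{\rho_1,\beta,\sigma}(\phi).
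$$
The test $\phi$ may depend on $\mathbb X$ and must satisfy $\sup_{\beta,\sigma}E_{\rho_0,\beta,\sigma}(\phi)\le\alpha$.

**Theorem 1.** *Assume (C1). For any sequences of networks and of $\rho_0,\rho_1\in\Theta$, and any fixed $\eta\in(0,1)$,*
$$
\Phi(\Delta_{(1+\eta)k}-z_\alpha)-o(1)\ \le\ \pi_n\ \le\ \Phi(\Delta_{(1-\eta)k}-z_\alpha)+o(1).
$$
*When $\Delta_{(1+\eta)k}>0$, the test based on (2.4) achieves the left side for every design.*

The function $t\mapsto\Delta_t$ is convex and nonincreasing by Lemma 1. So when $\Delta_0=O(1)$, the theorem reduces to $\pi_n=\Phi(\Delta_k-z_\alpha)+o(1)$. For distant alternatives it gives a phase transition. To describe the consequence for estimation, put
$$
e_n(t)=\tfrac12\max\{|a-b|:a,b\in\Theta,\ D(a,b)\le t\}.
$$

**Theorem 2.** *Fix $\eta\in(0,1)$ and take any sequence of networks.*

*(a) Assume (C1). If $D(\rho_0,\rho_1)\le(1-\eta)k$, there are a design and two priors on $s$-sparse $\beta$ for which the laws of $Y$ under $\rho_0$ and $\rho_1$ are $o(1)$ apart in total variation. If $D(\rho_0,\rho_1)\ge(1+\eta)k$ and $k/\sqrt n\to\infty$, then $\pi_n\to1$.*

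*(b) Assume $\log p/\log n\to\infty$ and $k/\sqrt{n\log n}\to\infty$. There is an estimator $\check\rho$ with*
$$
\sup_{\mathbb X,\rho,\beta,\sigma}P\big[|\check\rho-\rho|>e_n\{(1+\eta)k\}\big]\to0,
$$
*whereas every estimator $\tilde\rho$ satisfies*
$$
\sup_{\mathbb X,\rho,\beta,\sigma}P\big[|\tilde\rho-\rho|\ge e_n\{(1-\eta)k\}\big]\ge\tfrac12-o(1).
$$

**Remark 1.** A strong regression signal does not by itself remove the obstruction. Add the columns $S_{\rho_0}y$ and $S_{\rho_1}y$, each active under its own hypothesis. This shifts both laws by the same arbitrary vector $y$, at the cost of two columns and one unit of sparsity.

### 2.4 Parameter Estimation

Define the score matrix
$$
H_\rho=\tfrac12(G_\rho+G_\rho^\top)-n^{-1}\mathrm{tr}(G_\rho)I_n,
$$
and let $h_\rho$ list its eigenvalues in decreasing order. Without predictors, the efficient Fisher information for $\rho$ is $2\|H_\rho\|_F^2$. Fix $0<\alpha<1/2$. The classical bound for the upper $\alpha$-quantile of the estimation error is then
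$$
\delta_n^0(\rho)=\frac{z_\alpha}{\sqrt2\,\|H_\rho\|_F}.
$$
Its replacement is the unique solution $\delta_n(\rho)>0$ of
$$
\big\|\mathcal C_k\{2\delta_n(\rho)h_\rho\}\big\|=\sqrt2\,z_\alpha. \tag{2.5}
$$
We use two more conditions.

**(C2) (Bounded Norms)** $\;\|W\|+\sup_{\rho\in\Theta}\|(I_n-\rho W)^{-1}\|=O(1)$.

**(C3) (Estimability)** $\;\delta_n(0)\to0$.

Condition (C2) plays the role of the eigenvalue bounds in Huang et al. (2021). It holds, for example, for undirected networks whose largest and smallest degrees are comparable. Under (C2), Condition (C1) only requires $1+\log s=o(\log p)$. Condition (C3) will be shown to be necessary.

The estimator has three steps.

1. Compute the pilot estimator of Section S5. Put $\omega=\delta_n(0)^{2/3}$ and draw $u$ uniformly from $[0,1]$. Round the pilot to the grid $\omega(u+\mathbb Z)$, project it on $\Theta$, and call the result $\rho_*$.
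2. Put $\delta_*=\delta_n(\rho_*)$ and $q=\mathcal C_k(2\delta_*h_{\rho_*})$. Let $Q^\pm$ have the eigenvectors of $H_{\rho_*}$ and the eigenvalues $q^\pm$. Set $m_q=\sum_iq_i^+$ and $\gamma=(m_q+\|q^+\|^2)/(m_q+\|q^-\|^2)$.
3. With $\mathcal J=\Theta\cap[\rho_*-\omega,\rho_*+\omega]$ and $\min\emptyset=\infty$, define
$$
\hat\rho=\sup\Big\{t:\ \min_{r\in\mathcal J,\ r\le t-\delta_*}R(Q^+,r)>\gamma\min_{r\in\mathcal J,\ r\ge t+\delta_*}R(Q^-,r)\Big\}. \tag{2.6}
$$

**Theorem 3.** *Assume (C1) and (C2), and fix $\eta\in(0,1)$.*

*(a) Under (C3),*
$$
\limsup_n\ \sup_{\mathbb X,\rho,\beta,\sigma}\ \max_\pm P\{\pm(\hat\rho-\rho)>(1+\eta)\delta_n(\rho)\}\le\alpha.
$$

*(b) Under (C3), for every fixed $a\in(-\bar\rho,\bar\rho)$ and every sequence of estimators $\tilde\rho$,*
$$
\liminf_n\ \sup_{\mathbb X,\beta,\sigma,\ |\rho-a|\le\delta_n(a)}\ \max_\pm P\{\pm(\tilde\rho-\rho)\ge(1-\eta)\delta_n(a)\}\ge\Phi\{-(1-\eta)z_\alpha\}>\alpha.
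$$
*Moreover, $\delta_n(\rho)/\delta_n(a)\to1$ uniformly on this neighborhood of $a$.*

*(c) If (C3) fails, no estimator is consistent uniformly over $\mathbb X,\rho,\beta,\sigma$.*

**Corollary 1.** *Under (C1) and (C2),*
$$
\delta_n^0(\rho)+\frac{k}{\|H_\rho\|_*}\ \le\ \delta_n(\rho)\ \le\ \frac{k+z_\alpha\sqrt{n/2}}{\|H_\rho\|_*}.
$$
*In particular, $\delta_n(\rho)\sim s\log p/\|H_\rho\|_*$ when $k/\sqrt n\to\infty$. Further, $\delta_n(\rho)\sim\delta_n^0(\rho)$ if and only if the $\min(n,\lceil k^2\rceil)$ largest squared eigenvalues of $H_\rho$ sum to $o(\|H_\rho\|_F^2)$.*

**Remark 2.** The last criterion is the network version of the familiar condition $s\log p=o(\sqrt n)$. For symmetric $W$, the quantity $\|H_0\|_*=\|W\|_*$ is the energy of the normalized graph.

## 3. Examples

**Example 1 (Groups).** Take $K$ complete groups of size $m\ge2$. Put $K'=K(1-1/m)$ and
$$
a=\log\frac{(1-\rho_0)(m-1+\rho_1)}{(1-\rho_1)(m-1+\rho_0)}.
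$$
The log-spectrum has $K$ entries $a(1-1/m)$ and $n-K$ entries $-a/m$. Hence
$$
D=K'|a|,\qquad \Delta_t=\sqrt{2/K'}\,(K'|a|-t)^+.
$$
For large groups, the threshold for testing $0$ against $\rho>0$ is about $s\log p=K\log\{1/(1-\rho)\}$. It depends on the number of groups rather than the number of nodes. The least favorable design consists of independent Gaussian group-level variables and within-group contrasts.

**Example 2 (Directed Ring).** Here (2.1) is a circular first-order autoregression. Up to a vanishing shift, the eigenvalues of $H_\rho$ are $(\cos\theta-\rho)/(1-2\rho\cos\theta+\rho^2)$ at $\theta=2\pi j/n$. Their mean absolute value tends to $2\arcsin(\rho)/(\pi\rho)$. Under (C1) and $\sqrt n\ll k\ll n$,
$$
\delta_n(\rho)\sim\frac{\pi\rho}{2\arcsin\rho}\cdot\frac{s\log p}{n},
$$
where the constant is $\pi/2$ at $\rho=0$.

**Example 3 (Failure of the Two-Step Estimator).** Let $m\to\infty$ through primes congruent to $1$ modulo $4$. Take $K=\lfloor\sqrt m\rfloor$ disjoint Paley graphs of order $m$, and let $\bar\rho\ge1/2$. The matrix $W$ is symmetric and acts as the identity on the space $\mathcal V$ of vectors that are constant on each component. Its other eigenvalues are $(-1\pm\sqrt m)/(m-1)$. They sum to $-K$, and their squares sum to $K\{1+o(1)\}$.

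Let $s=1$, and let the $p=(3K)^K$ columns form a $K^{-1}$-net of the unit sphere of $\mathcal V$. Suppose that $\rho=0$, $\beta=0$ and $\sigma=1$. Write $Y=Y_{\mathcal V}+Y_\perp$.

NW-SIS ranks the columns by their multiple correlation with $(Y,WY)$. Since $\mathbb X_j^\top WY=\mathbb X_j^\top Y$, this is the ranking by $|\mathbb X_j^\top Y|$. The top column therefore fits $Y_{\mathcal V}$ to within $\|Y_{\mathcal V}\|/K=o_p(1)$. For any nonempty screened model, the residual sum of squares at $r$ is
$$
\mathrm{RSS}(r)=\|(I_n-rW)Y_\perp\|^2+o_p(1)=\|Y_\perp\|^2+K(2r+r^2)+o_p(K).
$$
Also $\|Y_\perp\|^2/n\to_p1$ and $\log\det(I_n-rW)=K\{\log(1-r)+r-r^2/2+o(1)\}$. Thus the quasi-loglikelihood $L(r)=\log\det(I_n-rW)-(n/2)\log\mathrm{RSS}(r)$ satisfies
$$
K^{-1}\{L(r)-L(0)\}\to_p\log(1-r)-r^2
$$
uniformly on $\Theta$. Its maximizer converges to $(1-\sqrt3)/2\approx-0.37$, although $\rho=0$.

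In contrast, $\|W\|_*\sim K\sqrt m$ and $k=o(\sqrt n)$. Corollary 1 gives
$$
\delta_n(0)\le\{1+o(1)\}z_\alpha/\sqrt{2K}\sim\sqrt2\,\delta_n^0(0).
$$
This example does not contradict Huang et al. (2021), since its predictors depend on the network.

## 4. Conclusion

For inference on the network effect, $s$ unknown predictors among $p$ candidates are, in the worst case, as harmful as a latent Gaussian confounder carrying $s\log p$ nats of information. This determines the minimax power, the detection threshold and, under norm bounds, the efficiency bound.

Several problems remain. The results concern the least favorable design, and a design with strong instruments can allow better accuracy. The exact constants use Gaussian errors and $\log s=o(\log p)$. The procedures need a bound on $s$ and search all subsets of that size, so their cost is polynomial in $p$ only for bounded $s$.

## Supplementary Materials

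All limits are proved along arbitrary sequences of designs and parameters, which gives uniformity. The procedures are scale invariant, so we take $\sigma=1$.

### S1. Useful Lemmas

Call a deterministic family $\mathcal L$ of linear subspaces *admissible* if it has at most $p^s$ members, each of dimension at most $s+2$. Let $P_L$ be the projection on $L$, and let $\xi\sim N(0,I_n)$. For symmetric $M$, any matrix $B$, admissible $\mathcal L$, and $x>0$,
$$
P\{|\xi^\top M\xi-\mathrm{tr}M|>4\|M\|_F\sqrt x+4\|M\|x\}\le4e^{-x}, \tag{S.1}
$$
$$
P\Big\{\max_{L\in\mathcal L}\|P_LB\xi\|>\|B\|\big(\sqrt{s+2}+\sqrt{2k+2x}\big)\Big\}\le e^{-x}. \tag{S.2}
$$
The first is Lemma 1 of Laurent and Massart (2000), applied to the positive and negative parts of $M$. The second is Gaussian concentration with a union bound. By convexity,
$$
1-w+we^u\ge e^{wu}\qquad(0\le w\le1). \tag{S.3}
$$
Finally,
$$
S_rS_\rho^{-1}=c(r,\rho)\{I_n+(\rho-r)G_\rho\}. \tag{S.4}
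$$
The eigenvalues of $W$ lie in the unit disc. Hence the scalar $c(r,\rho)$ is Lipschitz and bounded away from $0$ and $\infty$, with constants depending only on $\bar\rho$, and $c(\rho,\rho)=1$. By (S.4), the mean of $S_rY$ lies in $\mathrm{span}(\mathbb X\beta,G_\rho\mathbb X\beta)$ for every $r$.

**Lemma 1.** *Let $\sum_iv_i=0$, $t>0$, $q=\mathcal C_t(v)$, and $\mathcal B=\{b:\sum_ib_i^+\le1,\ \sum_ib_i^-\le1\}$. Then $v-q\in t\mathcal B$ and $\|q\|=\mathrm{dist}(v,t\mathcal B)$. If $q\ne0$, then*
$$
\sum_iq_i^+=\sum_iq_i^-=m_q:=\|v\|_1/2-t,\qquad \langle q^\pm,\pm v\rangle=\|q^\pm\|^2+t\tau_\pm. \tag{S.5}
$$
*If in addition $\|v\|_\infty/t\to0$, then, with $T_\pm=\sum_iq_i^\pm\xi_i^2$,*
$$
\frac{\|q\|_\infty}{\|q\|}\to0,\qquad\frac{\|q\|}{m_q}\to0,\qquad\frac{T_+-T_-}{\sqrt2\|q\|}\to_dN(0,1). \tag{S.6}
$$

*Proof.* The inclusion and (S.5) follow from the definition, and the case $q=0$ is immediate. For $b\in t\mathcal B$ we have $\langle q,b\rangle\le t(\tau_++\tau_-)=\langle q,v-q\rangle$. So $v-q$ is the projection of $v$ on the convex set $t\mathcal B$.

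At least $t/\|v\|_\infty$ entries of $q^\pm$ equal $\tau_\pm$. Therefore
$$
\tau_\pm^2\le\|q^\pm\|^2\|v\|_\infty/t,\qquad\|q^\pm\|^2\le\tau_\pm m_q\le m_q^2\|v\|_\infty/t.
$$
These give the first two limits, and Lyapunov's theorem gives the third. ∎

The next lemma is the converse to Proposition 1.

**Lemma 2.** *Assume (C1) and fix $\eta\in(0,1)$. Let $w\in[0,1]^n$, $\|v\|_\infty\le\Lambda_n$ and $y_i=w_i^{1/2}e^{v_i}\xi_i$, and let $\mathcal L$ be admissible. For all large $n$, not depending on $(w,v,\mathcal L)$, with probability at least $1-2e^{-\eta k/2}$,*
$$
\min_{L\in\mathcal L}\mathrm{dist}(y,L)^2\ge\sum_iw_i\xi_i^2+2\langle w,v\rangle-2(1+\eta)k.
$$

*Proof.* For any $u_i$, the quadratic $(1-w_i)x^2+(w_i^{1/2}e^{v_i}x-u_i)^2$ is nonnegative, with leading coefficient $1-w_i+w_ie^{2v_i}$. Integrating over each coordinate and using (S.3) gives, for every $u\in\mathbb R^n$,
$$
E\exp\Big(\tfrac12\sum_iw_i\xi_i^2-\tfrac12\|y-u\|^2\Big)\le\prod_i(1-w_i+w_ie^{2v_i})^{-1/2}\le e^{-\langle w,v\rangle}. \tag{S.7}
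$$
Put $\theta=e^{2\Lambda_n}\log p>1$ and $\Pi_L=N\{0,(\theta-1)P_L\}$. Then
$$
\int e^{-\|y-u\|^2/2}\,\Pi_L(du)=\theta^{-\dim(L)/2}\exp\Big\{-\frac{\mathrm{dist}(y,L)^2}{2}-\frac{\|P_Ly\|^2}{2\theta}\Big\}.
$$
Integrate (S.7) against $\Pi_L$, sum over $L$, and apply Markov's inequality. With probability at least $1-e^{-\eta k/2}$, for all $L$,
$$
\mathrm{dist}(y,L)^2\ge\sum_iw_i\xi_i^2+2\langle w,v\rangle-(2+\eta)k-(s+2)\log\theta-\|P_Ly\|^2/\theta.
$$
By (C1), $(s+2)\log\theta=o(k)$. By (S.2) with $x=\eta k/2$, the last term is $O(s)=o(k)$ for all $L$, outside an event of probability $e^{-\eta k/2}$. ∎

The remaining lemmas assume (C2). Constants $C$, and those implied by $\lesssim$ and $\asymp$, depend only on $\bar\rho$, $\alpha$ and the bound in (C2). Define
$$
\nu(Q)=\|Q\|_F+k\|Q\|,\qquad N(M)=\inf_{M=M_1+M_2}\max(\|M_1\|_F,\|M_2\|_*/k).
$$
Then $N$ is a unitarily invariant norm, with
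$$
|\mathrm{tr}(QM)|\le\nu(Q)N(M),\qquad N(AMB)\le\|A\|N(M)\|B\|.
$$
We apply $\nu$ and $N$ to vectors through diagonal matrices. For symmetric matrices with decreasingly ordered eigenvalues, Mirsky's inequality states that $N\{\lambda(M)-\lambda(M')\}\le N(M-M')$; see Bhatia (1997).

**Lemma 3.** *Assume (C2). Put $N_n=N(W+W^\top)$ and $F(a,b)=S_aS_b^{-1}(S_aS_b^{-1})^\top-I_n$. Uniformly over $a,b,c\in\Theta$:*

*(i) $N\{\ell(a,b)\}\asymp|a-b|N_n$ and $N(H_c)\asymp N_n$.*

*(ii) In the norm $N$, the maps $F$ and $c\mapsto H_c$ are Lipschitz with constant $CN_n$.*

*(iii) If $|a-c|,|b-c|\le\omega$ and $\ell(a,b)$ is decreasingly ordered, then*
$$
N\{F(a,b)-2(b-a)H_c\}+N\{\ell(a,b)-(b-a)h_c\}\lesssim\omega^2N_n.
$$

*Proof.* Let $N_0=\min(\|W\|_F,\|W\|_F^2/k)$. Since $\|M\|_F^2\le\nu(M)N(M)$,
$$
\|M\|\lesssim1\ \text{ and }\ \|M\|_F\gtrsim\|W\|_F\quad\Longrightarrow\quad N(M)\gtrsim N_0. \tag{S.8}
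$$
The entries of $W$ are nonnegative, so (S.8) gives $N_n\gtrsim N_0$. We also have $N(W^\top W)\lesssim N_0$. Because $\|W\|_F^2\le n$, we have $n^{-1}\|W\|_F^2N(I_n)\le N_0$.

With $g=\det(I_n-\rho W)^{-2/n}\asymp1$, put
$$
\Omega_\rho=S_\rho^\top S_\rho=gI_n-\rho g(W+W^\top)+\rho^2gW^\top W.
$$
Differentiating in $\rho$ gives $g'=2g\,\mathrm{tr}(G_\rho)/n$ and $(\mathrm{tr}G_\rho)'=\mathrm{tr}G_\rho^2$. Since $\mathrm{tr}W=0$, we have $\mathrm{tr}G_\rho=\rho\,\mathrm{tr}(WG_\rho)$. Thus $|g'|+|g''|\lesssim\|W\|_F^2/n$, and
$$
N\{\Omega_\rho'+(\rho g)'(W+W^\top)\}\lesssim N_0,\qquad N(\Omega_\rho')+N(\Omega_\rho'')\lesssim N_n. \tag{S.9}
$$
In terms of the eigenvalues $\lambda_i$ of $W$,
$$
(\rho g)'=\frac gn\sum_i\mathrm{Re}\,\frac{1+\rho\lambda_i}{1-\rho\lambda_i}=\frac gn\sum_i\frac{1-|\rho\lambda_i|^2}{|1-\rho\lambda_i|^2}\gtrsim1.
$$

Let $a<b$. We claim that $\|\Omega_a-\Omega_b\|_F\gtrsim(b-a)\|W\|_F$.

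- If $b\le0$, then $(\rho^2g)'=\rho g+\rho(\rho g)'\le0$ on $[a,b]$. So each off-diagonal entry of $\Omega_a-\Omega_b$ is $\gtrsim(b-a)w_{ij}$.
- If $b>0$, then $G_b\ge W$ entrywise. Put $\Gamma=S_aS_b^{-1}$. By (S.4), each off-diagonal entry of $\Gamma^\top\Gamma-I_n=S_b^{-\top}(\Omega_a-\Omega_b)S_b^{-1}$ is $\gtrsim(b-a)w_{ij}$.

This proves the claim. By (S.8), $N(\Omega_a-\Omega_b)\gtrsim(b-a)N_0$. Integrating the first bound in (S.9) gives $(b-a)N_n\lesssim N(\Omega_a-\Omega_b)+(b-a)N_0$. Together with the second bound, these yield
$$
N(\Omega_a-\Omega_b)\asymp(b-a)N_n,\qquad N(\Omega_c')\asymp N_n.
$$

Now use the identities
$$
F(a,b)=S_a\Omega_b^{-1}(\Omega_a-\Omega_b)S_a^{-1},\qquad-2H_c=S_c\Omega_c^{-1}\Omega_c'S_c^{-1}.
$$
The outer factors and their inverses are bounded and Lipschitz in operator norm. With (S.9), this proves all the statements about $F$ and $H$, and shows that $N\{F(a,b)\}\asymp|a-b|N_n$.

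The eigenvalues of $F(a,b)$ are $e^{2\ell_i}-1$, and $\|\ell\|_\infty\lesssim|a-b|$. Hence $N(\ell)\asymp N\{F(a,b)\}$, and the vector with entries $e^{2\ell_i}-1-2\ell_i$ has $N$-norm $\lesssim|a-b|^2N_n$. Mirsky's inequality completes (iii). ∎

**Lemma 4.** *Assume (C2). Let $Q$ be deterministic and positive semidefinite, and let $x\ge1$. Then $R(Q,\rho)\le\varepsilon^\top Q\varepsilon$. With probability at least $1-Ce^{-x}$, for all $r\in\Theta$,*
$$
\begin{aligned}
R(Q,r)\ge{}&\varepsilon^\top Q\varepsilon+\mathrm{tr}\{QF(r,\rho)\}-C|r-\rho|\,x\|Q\|_F\\
&-(1+C|r-\rho|)\|Q\|\big(\sqrt{s+2}+\sqrt{2k+2x}\big)^2.
\end{aligned}
$$

*Proof.* For the first claim, take $b=\beta$. For the second, (S.4) gives $\Gamma=S_rS_\rho^{-1}=(1+c_1)I_n+c_2G_\rho$ with $|c_1|+|c_2|\lesssim|r-\rho|$. Let each $L$ be spanned by $Q^{1/2}\mathbb X\beta$, $Q^{1/2}G_\rho\mathbb X\beta$, and $s$ columns of $Q^{1/2}\mathbb X$. This family is admissible and does not depend on $r$. Moreover,
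$$
R(Q,r)\ge\|Q^{1/2}\Gamma\varepsilon\|^2-\max_L\|P_LQ^{1/2}\Gamma\varepsilon\|^2.
$$
Bound the maximum by (S.2) with $B=Q^{1/2}$ and $B=Q^{1/2}G_\rho$.

The matrix $\Gamma^\top Q\Gamma-Q$ has trace $\mathrm{tr}\{QF(r,\rho)\}$. It is a combination of $Q$, $QG_\rho+G_\rho^\top Q$ and $G_\rho^\top QG_\rho$, with coefficients $O(|r-\rho|)$. Apply (S.1) to these three fixed matrices. ∎

### S2. Proof of Proposition 1

Put $c=b/s$ and $m=\lfloor p/(2s)\rfloor\ge p/(4s)$. Let $x_1,\dots,x_m$ be the first group. Let $\varphi$ and $f$ be the densities of $N(0,I_n)$ and $N(0,e^{2c})$, and put $\iota(x,y)=\log\{\varphi(y-x)/f(y)\}$.

The mixture $\hat f(y)=m^{-1}\sum_j\varphi(y-x_j)$ has mean $f(y)$. Split it as $f_1+f_2$, where $f_1$ keeps the terms with $\iota(x_j,y)\le u$. Then $\mathrm{var}\{f_1(y)\}\le e^uf(y)^2/m$ and $\int Ef_2=P(\iota>u)$, where $\iota=\iota(x_1,x_1+\varepsilon)$. Hence
$$
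E\,\frac12\int|\hat f-f|\le P(\iota>u)+\frac12(e^u/m)^{1/2}. \tag{S.10}
$$

Write $\zeta=e^{-c}(x_1+\varepsilon)$, so that $\iota=\sum_ic_i+\frac12\sum_i(\zeta_i^2-\varepsilon_i^2)$. The variable $(\zeta_i^2-\varepsilon_i^2)/2$ equals $(1-e^{-2c_i})^{1/2}$ times a product of two independent standard normals. By (S.3), for $0<\lambda<1$,
$$
Ee^{\lambda\iota}=\prod_ie^{\lambda c_i}(1-\lambda^2+\lambda^2e^{-2c_i})^{-1/2}\le\exp\{\lambda(1+\lambda)(1-\eta)\log p\}.
$$
Take $\lambda=\eta/4$ and $u=(1-\eta/2)\log p$. By Markov's inequality, (S.10) is at most $\epsilon=p^{-\eta^2/16}+s^{1/2}p^{-\eta/4}$.

Now rescale by $e^{(j-1)c}$. Adding a uniform element of group $j$ to $N(0,e^{2(j-1)c})$ gives a law within expected distance $\epsilon$ of $N(0,e^{2jc})$. Convolution does not increase total variation, so the $s$ steps contribute at most $s\epsilon$ in total. ∎

### S3. Proof of Theorem 1

*Upper bound on the power.* Put $t=(1-\eta)k$, $q=\mathcal C_t(\ell)$ and $b=\ell-q$. By Lemma 1, $\sum_ib_i^\pm\le t$. Apply Proposition 1 to $b^+$ and to $b^-$, and fix realizations whose distances are $o(1)$. Multiply the first set of vectors by $U$ and the second by $V$. Use these as columns of $\mathbb X$, filling any remaining columns arbitrarily.

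Under $\rho_0$, let $\beta$ put coefficient one on a uniformly chosen column from each group of the first set. Under $\rho_1$, do the same with the second set. Consider
$$
y=U^\top S_{\rho_0}Y=e^{\ell}V^\top S_{\rho_1}Y,
$$
which is a one-to-one function of $Y$. Its two mixture laws are within $o(1)$ of
$$
N(0,e^{2b^+})\qquad\text{and}\qquad N(0,e^{2(\ell+b^-)})=N(0,e^{2(b^++q)}). \tag{S.11}
$$
Thus $\pi_n$ is at most $o(1)$ plus the best power, at level $\alpha+o(1)$, for testing $N(0,I_n)$ against $N(0,e^{2q})$.

Pass to a subsequence on which $\Delta_t\to\Delta\in[0,\infty]$. If $\Delta=\infty$, there is nothing to prove. Otherwise $\|q\|_\infty\to0$, by (S.6) and $\Lambda_n=o(k)$. Under the null, the log-likelihood ratio is
$$
\sum_i\{\tfrac12(1-e^{-2q_i})\xi_i^2-q_i\}=\sum_iq_i(\xi_i^2-1)-\|q\|^2+o_p(1)\to_dN(-\Delta^2/2,\Delta^2).
$$
By the Neyman–Pearson lemma and Le Cam's third lemma, the best power tends to $\Phi(\Delta-z_\alpha)$.

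*Lower bound on the power.* Now put $t=(1+\eta)k$, $q=\mathcal C_t(\ell)$ and $\Delta=\Delta_t$. If $q=0$, use the constant test $\alpha$. Otherwise use (2.4).

Under $\rho_0$, put $\xi=U^\top\varepsilon$. Taking $b=\beta$ in the minimum gives $R_0\le T_+$. Also,
$$
V^\top S_{\rho_1}Y=e^{-\ell}(U^\top\mathbb X\beta+\xi).
$$
Apply Lemma 2 with $w=q^-/\tau_-$ and $v=-\ell$. Each subspace is the image under $\mathrm{diag}(w)^{1/2}$ of the span of $e^{-\ell}U^\top\mathbb X\beta$ and $s$ columns of $V^\top\mathbb X$. By (S.5), with probability at least $1-2e^{-\eta k/2}$,
$$
R_1\ge T_-+2\langle q^-,-\ell\rangle-2t\tau_-=T_-+2\|q^-\|^2.
$$
Under $\rho_1$, put $\xi=V^\top\varepsilon$. The same argument gives $R_1\le T_-$ and, with the same probability, $R_0\ge T_++2\|q^+\|^2$.

Let $\gamma$ be the upper $(\alpha-2e^{-\eta k/2})$-quantile of $T_+/(T_-+2\|q^-\|^2)$. Reject when $R_0>\gamma R_1$. For large $n$, this test has level $\alpha$, and its power is at least
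$$
P\{(T_++2\|q^+\|^2)/T_->\gamma\}-o(1).
$$

Fix $C_1>0$ and put $\theta=\min(1,C_1/\Delta)$. Multiplying both shifts $2\|q^\pm\|^2$ by $\theta$ can only raise $\gamma$ and lower this power bound. The new shifts are at most $C_1\Delta$. We have $T_\pm=m_q+O_p(\Delta)$, and $\Delta/m_q\to0$ by (S.6). With $Z_n=(T_+-T_-)/\Delta\to_dN(0,1)$, it follows that
$$
\frac{m_q}{\Delta}\log\frac{T_+}{T_-+2\theta\|q^-\|^2}=Z_n-\frac{2\theta\|q^-\|^2}{\Delta}+o_p(1),
$$
$$
\frac{m_q}{\Delta}\log\frac{T_++2\theta\|q^+\|^2}{T_-}=Z_n+\frac{2\theta\|q^+\|^2}{\Delta}+o_p(1).
$$
The two centers differ by $\theta\Delta$. So the power is at least $\Phi\{\min(\Delta,C_1)-z_\alpha\}-o(1)$. Let $C_1\to\infty$. ∎

### S4. Proof of Theorem 2

(a) If $D\le(1-\eta)k$, then $q=0$ in (S.11), and the two normal laws coincide. If $D\ge(1+\eta)k$, then $\|\mathcal C_{(1+\eta/2)k}(\ell)\|_1\ge\eta k$. Hence $\Delta_{(1+\eta/2)k}\ge\eta k/\sqrt n\to\infty$, and Theorem 1 applies.

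(b) For the lower bound, apply (a) to a pair attaining $e_n\{(1-\eta)k\}$. No estimate is strictly within that distance of both members of the pair. So the two error probabilities under the mixtures sum to at least $1-o(1)$.

For the upper bound, it suffices to obtain $1+3\eta$ in place of $1+\eta$. Divide $\Theta$ into $n^{10}$ equal closed cells $I$, with centers $r_I$. For cells $I$ and $J$, take the decomposition (2.2) of $S_{r_I}S_{r_J}^{-1}$. Let $P_{IJ}$ project on the columns of $U$ with $\ell_i>0$. Then $P_{JI}$ projects on the columns of $V$ with $\ell_i<0$. Put
$$
\Psi_{IJ}=\frac{\min_{r\in I}R(P_{IJ},r)}{\mathrm{tr}P_{IJ}+\eta k}.
$$
Keep the cell $I$ if $\Psi_{IJ}<\Psi_{JI}$ for every $J$ with $D(r_I,r_J)\ge(1+2\eta)k$.

In the maximum row sum norm, $S_r$ and $S_r^{-1}$ are bounded and Lipschitz. So moving $a$ and $b$ within their cells changes $S_aS_b^{-1}$ by $O(n^{-9.5})$ in operator norm. It also amounts to multiplying $S_aS_b^{-1}$ on each side by a matrix within $O(n^{-9.5})$ of $I_n$, so it changes $D(a,b)$ by $o(1)$. The centers of two kept cells have $D<(1+2\eta)k$. Hence any two points of kept cells have $D\le(1+3\eta)k$.

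Let $\check\rho$ be the midpoint of the smallest and largest kept points, or $0$ if none is kept. It remains to show that a cell $I$ containing $\rho$ is kept with probability tending to one.

By (S.1) with $x=11\log n$, with probability tending to one,
$$
R(P_{IJ},\rho)\le\|P_{IJ}\varepsilon\|^2\le\mathrm{tr}P_{IJ}+\eta k\qquad\text{for all }J.
$$
On this event, $\Psi_{IJ}\le1$.

Now let $D(r_I,r_J)\ge(1+2\eta)k$ and $r\in J$. Let each $L$ be the image under $P_{JI}$ of the span of $\mathbb X\beta$, $G_\rho\mathbb X\beta$ and $s$ columns. When $\|\varepsilon\|\le2\sqrt n$,
$$
R(P_{JI},r)^{1/2}\ge\min_L\mathrm{dist}(P_{JI}Ve^{-\ell}U^\top\varepsilon,L)-O(n^{-9}).
$$
Rotate by $V^\top$, and apply Lemma 2 with $w_i=1(\ell_i<0)$ and $v=-\ell$. Together with (S.1), this bounds the squared minimum below by
$$
\mathrm{tr}P_{JI}-\eta k/2+2D(r_I,r_J)-2(1+\eta)k\ \ge\ \mathrm{tr}P_{JI}+3\eta k/2.
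$$
The failure probabilities sum over $J$ to at most $n^{10}(2e^{-\eta k/2}+4n^{-11})\to0$. Since $\mathrm{tr}P_{JI}\le n$, the margin $\eta k/2$ absorbs the $O(n^{-9})$ term. Thus $\Psi_{JI}>1$ for all such $J$, and $I$ is kept. ∎

### S5. Proof of Theorem 3

Let $\|\cdot\|_\diamond$ be the norm whose unit ball is $k\mathcal B+\{v:\|v\|\le\sqrt2z_\alpha\}$. The set $\mathcal B$ lies between the $\ell_1$ balls of radii $1$ and $2$. Taking the diagonal of a matrix increases neither its Frobenius nor its nuclear norm. Hence $\|v\|_\diamond\asymp N(v)$. By Lemma 1, for $\sum_iv_i=0$ and $c>0$,
$$
\|v\|_\diamond\le c\iff\|\mathcal C_{ck}(v)\|\le\sqrt2\,cz_\alpha. \tag{S.12}
$$

Lemma 3 shows that $h_\rho\ne0$. The function $\delta\mapsto\mathrm{dist}(2\delta h_\rho,k\mathcal B)$ is convex and unbounded, and it vanishes at zero. So (2.5) has the unique solution
$$
\delta_n(\rho)=\frac1{2\|h_\rho\|_\diamond}\asymp\frac1{N_n}.
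$$
By Lemma 3(ii) and Mirsky's inequality,
$$
\delta_n(a)/\delta_n(b)=1+O(|a-b|). \tag{S.13}
$$

*Proof of (b).* Put $\theta=(1-\eta)\delta_n(a)$, $\rho_0=a-\theta$ and $\rho_1=a+\theta$. Lemma 3(iii) gives
$$
\|\ell\|_\diamond=\|2\theta h_a\|_\diamond+O(\theta^2N_n)=1-\eta+o(1).
$$
Fix $0<\eta'<\eta$. By (S.12), $\Delta_{(1-\eta')k}\le2(1-\eta')z_\alpha$ for large $n$.

Suppose that the supremum in (b) is at most $\alpha'\in(0,1)$ along a subsequence. Then the test $1(\tilde\rho\ge a)$ has level $\alpha'$ and power at least $1-\alpha'$ for every design. Theorem 1 gives
$$
\Phi(z_{\alpha'})\le\Phi\{2(1-\eta')z_\alpha-z_{\alpha'}\}.
$$
Thus $z_{\alpha'}\le(1-\eta')z_\alpha$. Let $\eta'\uparrow\eta$. The last assertion of (b) is (S.13).

*Proof of (c).* If (C3) fails, $N_n$ is bounded along a subsequence. By Lemma 3(i), some fixed $b>0$ has $\|\ell(0,b)\|_\diamond\le1/2$ along it. Then $\Delta_{k/2}\le z_\alpha$, and Theorem 1 gives $\pi_n\le1/2+o(1)$. A uniformly consistent estimator would give $\pi_n\to1$.

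*Proof of (a): the pilot.* Put $\kappa=\delta_n(0)^{3/4}$. Divide $\Theta$ into $\lceil2/\kappa\rceil$ equal closed cells, with centers $r_I$. For each pair $I\ne J$, take the decomposition (2.2) of $S_{r_I}S_{r_J}^{-1}$.

The vector $q_0=\mathcal C_k(\ell/\|\ell\|_\diamond)$ has norm $\sqrt2z_\alpha$. By (S.5), $\langle q_0,\ell\rangle\gtrsim\nu(q_0)\|\ell\|_\diamond$. Put $q=q_0/\nu(q_0)$ and
$$
Q_{IJ}=U\mathrm{diag}(q^+)U^\top,\quad Q_{JI}=V\mathrm{diag}(q^-)V^\top,\quad d_{IJ}=\langle q^+,\ell\rangle,\quad d_{JI}=\langle q^-,-\ell\rangle.
$$
The two matrices have $\nu\le1$ and a common trace $m$. Both $d_{IJ}$ and $d_{JI}$ are nonnegative, and
$$
|r_I-r_J|N_n\lesssim d_{IJ}+d_{JI}\lesssim m. \tag{S.14}
$$
Say that $I$ beats $J$ if
$$
\frac{\min_{r\in I}R(Q_{IJ},r)}{m+d_{IJ}}<\frac{\min_{r\in J}R(Q_{JI},r)}{m+d_{JI}}.
$$
The score of $I$ is the largest $|r_I-r_J|$ over the cells $J$ that it does not beat, including $J=I$. The pilot is the center of a cell with the smallest score.

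Let $\rho\in I$ and $x=\kappa N_n\asymp\kappa^{-1/3}$. Note that
$$
\mathrm{tr}\{Q_{JI}F(r_J,r_I)\}=\sum_iq_i^-(e^{-2\ell_i}-1)\ge2d_{JI}.
$$
Apply Lemma 4, Lemma 3(ii) and (S.1). With probability $1-O(\kappa^{-1}e^{-x})\to1$, for all $J\neq I$,
$$
\min_{r\in I}R(Q_{IJ},r)\le m+Cx,\qquad\min_{r\in J}R(Q_{JI},r)\ge m+2d_{JI}-Cx.
$$
By the right inequality in (S.14),
$$
(m+2d_{JI}-Cx)(m+d_{IJ})-(m+Cx)(m+d_{JI})\ge m(d_{IJ}+d_{JI}-C'x).
$$
By the left inequality, $I$ therefore beats every $J$ with $|r_I-r_J|\ge C''\kappa$. So $I$ and the selected cell both have scores at most $C''\kappa$. At least one of them does not beat the other. Hence the pilot is within $O(\kappa)$ of $\rho$, with probability tending to one.

*Proof of (a): the final step.* A rounding boundary of the random grid lies within $O(\kappa)$ of $\rho$ with probability $O(\kappa/\omega)\to0$. We may therefore replace $\rho_*$ by the point obtained by rounding and projecting $\rho$ itself. Condition on $u$. Then $\rho_*$, $q$ and $Q^\pm$ are deterministic, and $\rho\in\mathcal J$.

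Put $T_\pm=\varepsilon^\top Q^\pm\varepsilon$. We have $\|q\|^2=2z_\alpha^2$. By (S.6), $m_q\to\infty$, $\gamma\to1$, and $T_+-T_-\to_dN(0,4z_\alpha^2)$.

The left minimum in (2.6) is nonincreasing in $t$, and the right minimum is nondecreasing. Thus $\hat\rho>\rho+(1+\eta)\delta_*$ implies
$$
T_+>\gamma\min\{R(Q^-,r):r\in\mathcal J,\ r\ge\rho+(2+\eta)\delta_*\}. \tag{S.15}
$$
By (S.5), $-2\delta_*\mathrm{tr}(Q^-H_{\rho_*})=\|q^-\|^2+k\tau_-$. Also $\omega^2N_n\to0$. So for the values of $r$ in (S.15), Lemma 3(iii) gives
$$
\mathrm{tr}\{Q^-F(r,\rho)\}\ge(2+\eta)(\|q^-\|^2+k\tau_-)-o(\|q^-\|+k\tau_-).
$$
Apply Lemma 4 with $x\to\infty$, $x=o(k)$ and $\omega x\to0$. Its two error terms total $o(1)+\{2+o(1)\}k\tau_-$. The term $\eta k\tau_-$ absorbs every $o(k\tau_-)$ term. Hence, with probability tending to one, the minimum in (S.15) is at least $T_-+2\|q^-\|^2-o(1)$.

Since $T_--m_q=O_p(1)$, the definition of $\gamma$ gives
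$$
\gamma T_-=T_-+\|q^+\|^2-\|q^-\|^2+o_p(1). \tag{S.16}
$$
The probability of (S.15) is therefore at most
$$
P\{T_+-T_->\|q\|^2+o_p(1)\}+o(1)\to\alpha.
$$

The other tail is symmetric. Outside an event of vanishing probability, $\hat\rho<\rho-(1+\eta)\delta_*$ implies $T_++2\|q^+\|^2-o(1)\le\gamma T_-$. By (S.16), this gives $T_+-T_-\le-\|q\|^2+o_p(1)$, whose probability also tends to $\alpha$. Finally, $\delta_*/\delta_n(\rho)\to1$ by (S.13), and $\eta$ is arbitrary. ∎

### S6. Proof of Corollary 1

Write $h=h_\rho$, $\delta=\delta_n(\rho)$, $q=\mathcal C_k(2\delta h)$ and $c=\|q\|=\sqrt2z_\alpha$. By (S.5),
$$
2\delta\langle q,h\rangle=c^2+k(\tau_++\tau_-).
$$
We have $\langle q,h\rangle\le c\|h\|$ and, since $\sum_ih_i=0$, also $\langle q,h\rangle\le(\tau_++\tau_-)\|h\|_1/2$. These give the lower bound. The upper bound follows from $\delta\|h\|_1=k+m_q\le k+c\sqrt n/2$.

For the last claim, put $\lambda=\delta/\delta_n^0(\rho)\ge1$ and $v=h/\|h\|$, so that $\mathrm{dist}(\lambda cv,k\mathcal B)=c$. Write $v=v'+v''$, where $v'$ keeps the $\min(n,\lceil k^2\rceil)$ entries of largest magnitude. Put $\epsilon=\|v'\|$.

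Since $\|v''\|_\infty\le\epsilon/k$, we have $\langle v'',b\rangle\le2\epsilon$ for all $b\in k\mathcal B$. Hence $c\ge\lambda c(1-\epsilon^2)-2\epsilon$. So $\epsilon\to0$ implies $\lambda\to1$.

Conversely, $\|v'\|_1\le2k$ for $k\ge1$. Thus $\theta\lambda cv'\in k\mathcal B$ for $\theta=\min\{1,(2\lambda c)^{-1}\}$, which gives $1\le\lambda^2(1-\theta\epsilon^2)$. So $\lambda\to1$ implies $\epsilon\to0$. ∎
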